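\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ord}{\mathcal{O}}

\title{A short derivation of the average mutual information\\
of random fermionic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hackl, Kieburg and Maldonado determined the average mutual information of a mixed fermionic Gaussian state of $N$ modes whose covariance matrix has prescribed singular values and a Haar distributed orientation. We give a short, self-contained proof of their results. For distinct singular values, one identity for averaged determinants yields the joint density, the correlation kernel and the mean power sums of the spectrum of a subsystem. For an arbitrary spectrum we obtain the exact average entropy, and we show that the derivative of the underlying resolvent is a sum of products of one-dimensional integrals. Laplace's method then gives the volume order and the constant order, provided that the subsystem fraction stays away from $0$ and $1$. A subsystem of fixed size is treated by a variance estimate. In both limits the remainder is $\Ord(1/N)$ uniformly in the spectrum, pure states included.
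\end{abstract}

\section{Introduction}

How strongly are the two parts of a typical quantum state correlated? Page~\cite{Page} addressed this question for Haar random pure states, and the average entanglement entropy has since been computed for many other ensembles, see the review~\cite{review}. Among these, fermionic Gaussian states are especially tractable, since the entropy of a subsystem is a function of a block of a real antisymmetric matrix. For pure Gaussian states, the mean and the fluctuations of the entropy were studied in~\cite{BHK,HW}.

Hackl, Kieburg and Maldonado~\cite{HKM} passed to mixed Gaussian states with a given spectrum. They found the correlation kernel of a subsystem, exact formulas for its average entropy, and the behaviour of the mutual information in large systems. Their derivation iterates a corank $2$ projection formula from~\cite{KFI}, which rests on the Harish-Chandra integral. The entropy is brought into integral form by analytic continuation and several contour deformations. Its asymptotics come from a saddle point expansion inside a fourfold integral.

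The random matrix behind this problem has a longer history. Baryshnikov~\cite{Bar} showed that the spectra of the nested blocks of a Haar rotated Hermitian matrix are uniformly distributed subject to interlacing. Defosseux~\cite{Def} obtained the antisymmetric analogue and its determinantal structure from representation theory, and Forrester and Nordenstam~\cite{FN} treated the Gaussian antisymmetric ensemble with random rational functions. Zubov~\cite{Zub} derived the density of a single block from the Harish-Chandra integral. Metcalfe~\cite{Met} analysed the Hermitian kernel by the saddle point method.

The purpose of the present note is to prove the following results of~\cite{HKM} by elementary means. Here $y\in[0,1]^N$ is the prescribed spectrum and $m$ is the size of the subsystem.
\begin{enumerate}
\item For distinct $y_k$ and $1\le m<N$: the joint density~\eqref{jpdf}, the correlation functions~\eqref{kernel} and the series~\eqref{series} for the average entropy.
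\item For all $y$ and $1\le m<N$: the integral representation~\eqref{S.W},~\eqref{W.exact} of the average entropy, and with it the average mutual information~\eqref{mutual}.
\item For all $y$: the expansions~\eqref{small.A}--\eqref{small.I} for a subsystem of fixed size.
\item For all $y$ and $\varepsilon\le m/N\le1-\varepsilon$ with $\varepsilon>0$ fixed: the two-term expansion~\eqref{main}, which takes the closed form~\eqref{degenerate} when all $y_k$ coincide.
\end{enumerate}
Our first step is a short version of the interlacing argument of~\cite{Bar,FN}, and we claim no novelty for that law. The simplification lies mainly in what follows it. The exact entropy comes from one Lagrange interpolation, with no analytic continuation. One derivative then splits the resulting double integral into products of two one-dimensional integrals, whose first corrections largely cancel. A fixed subsystem needs no asymptotic analysis of integrals at all. Along the way we obtain error bounds that are uniform in $y$, and a single integral for the constant order, which is a double integral in~\cite{HKM}.

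We fix the model in Sec.~\ref{sec:model} and derive its spectral statistics in Sec.~\ref{sec:rmt}. Finite systems are the subject of Sec.~\ref{sec:finite} and large ones of Sec.~\ref{sec:large}. Some closing remarks are collected in Sec.~\ref{sec:summary}.

\section{Subsystem entropies of mixed fermionic Gaussian states}\label{sec:model}

A Gaussian state of $N$ fermionic modes is described by a real antisymmetric $2N\times2N$ matrix $J$ with eigenvalues $\pm\ii y_1,\dots,\pm\ii y_N$, see~\cite{review}. We call $y_k\in[0,1]$ the singular values of $J$. The von Neumann entropy of the state is
\begin{equation}
S=\sum_{k=1}^N s(y_k),\qquad
s(x)=-\frac{1+x}{2}\log\frac{1+x}{2}-\frac{1-x}{2}\log\frac{1-x}{2}.
\end{equation}
A subsystem of $m$ modes corresponds to a principal $2m\times 2m$ block of $J$. If its singular values are $x_1,\dots,x_m$, its entropy is $S^{(m)}=\sum_j s(x_j)$.

We fix $y$, conjugate $J$ by a Haar distributed element of $\mathrm{O}(2N)$, and write $\langle\cdot\rangle$ for the average. Principal blocks of equal size have the same law. For a bipartition $N=N_A+N_B$, the mutual information $I_{AB}=S_A+S_B-S$ therefore has the mean
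\begin{equation}\label{mutual}
\langle I_{AB}\rangle=\langle S^{(N_A)}\rangle+\langle S^{(N_B)}\rangle-S,
\end{equation}
and it suffices to study one block. Throughout, $1\le m<N$, $l=N-m$, $f=m/N$ and
\begin{equation}
D(z)=\prod_{k=1}^N(1-z^2y_k^2),\qquad G(z)=\frac1N\sum_{k=1}^N\frac{1}{1-z^2y_k^2}.
\end{equation}

A comparison of Taylor coefficients gives, for $0\le x\le1$,
\begin{equation}\label{s.rep}
\log2-s(x)=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)}
=\int_0^1\frac{(1-r)x^2}{1-r^2x^2}\,\dd r
=-\frac12\int_0^1\log(1-r^2x^2)\frac{\dd r}{r^2}.
\end{equation}
The average entropy is thus determined by an averaged resolvent,
\begin{equation}\label{S.W}
\langle S^{(m)}\rangle=m\log2-\int_0^1\frac{1-r}{r^2}\,W(r)\,\dd r,\qquad
W(r)=\Big\langle\sum_{j=1}^m\frac{r^2x_j^2}{1-r^2x_j^2}\Big\rangle .
\end{equation}
For $0\le r<1$, the function $W(r)$ is continuous in $y$.

\section{Spectral statistics of blocks of antisymmetric matrices}\label{sec:rmt}

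In subsection~\ref{sec:master} we compute the average of a determinant of arbitrary test functions. The joint density and the correlation functions are read off in subsection~\ref{sec:kernel}. In this section we assume $0\le y_1<\dots<y_N\le1$.

\subsection{An identity for averaged determinants}\label{sec:master}

Write $\Delta(x^2)=\prod_{i<j}(x_j^2-x_i^2)$ and $z_+=\max(z,0)$. For a function $F(y)$, let $[F]_a$ be the coefficient of $Y^a$ in the polynomial of degree less than $N$ that takes the value $F(y_k)$ at $Y=y_k^2$ for all $k$. Put
\begin{equation}\label{q.def}
c_a=\frac{(2a)!}{(2a+2l)!},\qquad
q_j(x)=\frac{\big[(y-x)_+^{2l-1}\big]_{l+j}}{c_j\,(2l-1)!}\qquad(0\le j<m).
\end{equation}
We claim that, for all bounded measurable functions $\varphi_0,\dots,\varphi_{m-1}$,
\begin{equation}\label{master}
\Big\langle\frac{\det[\varphi_i(x_j)]}{\Delta(x^2)}\Big\rangle
=\det\Big[\int_0^1\varphi_i(x)\,q_j(x)\,\dd x\Big]_{i,j=0}^{m-1}.
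\end{equation}

To prove this, we delete one row and one column at a time. Let $X$ be a real antisymmetric $n\times n$ matrix, and for the moment let $y_1<\dots<y_{\lfloor n/2\rfloor}$ denote its singular values. We call them nodes, add the node $y_0=0$ if $n$ is odd, and assume that the nodes are distinct. To each node belongs an invariant subspace of $X$, a plane for $k\ge1$ and a line for $k=0$.

Deleting the last row and column after a Haar rotation amounts to compressing $X$ to $u^\perp$, where $u$ is a uniformly distributed unit vector. Call the compression $X'$ and its singular values $x_j$. Let $w_k$ be the squared norm of the component of $u$ in the $k$th subspace. Cramer's rule and antisymmetry give
\begin{equation}
\frac{\det(z-\ii X')}{\det(z-\ii X)}=u^T(z-\ii X)^{-1}u=z\,u^T(z^2+X^2)^{-1}u=\sum_k\frac{z\,w_k}{z^2-y_k^2}.
\end{equation}
For either parity of $n$, this says that
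\begin{equation}
\prod_j(Y-x_j^2)=\sum_kw_k\prod_{k'\ne k}(Y-y_{k'}^2).
\end{equation}
By Lagrange interpolation, the right side is an affine bijection from the hyperplane $\sum_kw_k=1$ onto the monic polynomials of this degree. All $w_k$ are positive exactly when one $x_j$ lies between each two consecutive nodes, a condition which defines a box.

The vector $w$ has a Dirichlet law. Its density is constant for even $n$, and proportional to $w_0^{-1/2}\propto\prod_jx_j^{-1}$ for odd $n$. The map from the $x_j$ to the coefficients of the polynomial has a Jacobian proportional to $\Delta(x^2)\prod_jx_j$. Hence the density of $x$ on the box is proportional to $d_{n-1}(x)$, where
\begin{equation}
d_n(x)=\Delta(x^2)\quad(n\text{ even}),\qquad d_n(x)=\Delta(x^2)\prod_jx_j\quad(n\text{ odd}).
\end{equation}

Let $\I\varphi(y)=\int_0^y\varphi(x)\,\dd x$. Integrating $\det[\varphi_i(x_j)]$ over the box replaces its entries by differences of $\I\varphi_i$ at consecutive nodes. The result is $\det[1,\I\varphi_i(y_k)]$, with one row for each node and a first column of ones. For odd $n$, expansion along the row of $y_0=0$ removes that column. In particular $d_{n-1}$, which is a determinant of monomials, integrates to $d_n(y)$ times a constant. Consequently,
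\begin{equation}\label{step}
\Big\langle\frac{\det[\varphi_i(x_j)]}{d_{n-1}(x)}\Big\rangle=\frac{C_n}{d_n(y)}\times
\begin{cases}\det[1,\I\varphi_i(y_k)]_{k\ge1},&n\text{ even},\\[1mm]
\det[\I\varphi_i(y_k)]_{k\ge1},&n\text{ odd},\end{cases}
\end{equation}
where $C_n$ depends only on $n$.

Now return to $J$. Each of its nested principal blocks has an orthogonally invariant law and, by induction, almost surely distinct nodes. The same induction shows that $\langle1/d_n\rangle$ is finite for each block. We may therefore apply~\eqref{step} for $n=2m+1,\dots,2N$ in turn. With a constant $C$ that depends only on $N$ and $m$, we get
\begin{equation}\label{iterated}
\begin{split}
\Big\langle\frac{\det[\varphi_i(x_j)]}{\Delta(x^2)}\Big\rangle
&=\frac{C}{\Delta(y^2)}\det\big[1,y_k^2,\dots,y_k^{2l-2},\I^{2l}\varphi_0(y_k),\dots,\I^{2l}\varphi_{m-1}(y_k)\big]\\
&=C\det\big[[\I^{2l}\varphi_i]_{l+j}\big]_{i,j=0}^{m-1}.
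\end{split}
\end{equation}
The second line follows on multiplying by the inverse Vandermonde matrix. Since $\I^{2l}x^{2a}=c_ay^{2(l+a)}$, the choice $\varphi_i=x^{2i}$ shows that $C=\prod_{j<m}c_j^{-1}$. Finally, $\I^{2l}\varphi(y)=\int_0^1\varphi(x)(y-x)_+^{2l-1}\dd x/(2l-1)!$, which proves~\eqref{master}. We also record the consequence
\begin{equation}\label{q.moments}
\int_0^1x^{2a}q_j(x)\,\dd x=\frac{c_a}{c_j}\big[y^{2(l+a)}\big]_{l+j},
\end{equation}
which equals $\delta_{aj}$ when $a<m$.

\subsection{Joint density and \texorpdfstring{$k$}{k}-point correlation functions}\label{sec:kernel}

Let $p(x|y)$ be the symmetric joint density of $x_1,\dots,x_m$. The left side of~\eqref{master} is the integral of $\prod_i\varphi_{i-1}(x_i)$ against $m!\,p/\Delta(x^2)$. The right side is the integral of the same product against $\det[q_{j-1}(x_i)]$. As the $\varphi_i$ are arbitrary, $p=\Delta(x^2)\det[q_{j-1}(x_i)]/m!$. Undoing the last step of~\eqref{iterated}, we find
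\begin{equation}\label{jpdf}
\begin{split}
p(x|y)={}&\frac{\Delta(x^2)}{m!\,\Delta(y^2)}\prod_{j=0}^{m-1}\frac{(2l+2j)!}{(2j)!\,(2l-1)!}\\
&\times\det\big[1,y_k^2,\dots,y_k^{2l-2},(y_k-x_1)_+^{2l-1},\dots,(y_k-x_m)_+^{2l-1}\big].
\end{split}
\end{equation}

For the correlation functions we use the generating functional, as in~\cite{TW}. Take $\varphi_i=x^{2i}(1+\psi(x))$ in~\eqref{master}, with $\psi$ bounded. By~\eqref{q.moments},
\begin{equation}
\Big\langle\prod_{j=1}^m\big(1+\psi(x_j)\big)\Big\rangle=\det\Big[\delta_{ij}+\int_0^1x^{2i}q_j(x)\psi(x)\,\dd x\Big].
\end{equation}
The part of degree $k$ in $\psi$ on the left is $\frac1{k!}\int R_k\prod_a\psi(x_a)$, where $R_k$ is the $k$-point correlation function. On the right it is the sum of the principal $k\times k$ minors of the matrix of integrals. The Cauchy--Binet formula, in its discrete and its integral form, turns this equality into
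\begin{equation}\label{kernel}
R_k(x_1,\dots,x_k)=\det[K(x_a,x_b)]_{a,b=1}^k,\qquad K(x,x')=\sum_{j=0}^{m-1}x^{2j}q_j(x').
\end{equation}
Equations~\eqref{jpdf} and~\eqref{kernel} are Eqs.~(25) and~(41) of~\cite{HKM}, where the coefficient in~\eqref{q.def} is written out by Cramer's rule.

\section{Average entropy of finite systems}\label{sec:finite}

In subsection~\ref{sec:reps} we sum the moments of the level density to obtain the exact entropy. Subsection~\ref{sec:factor} contains the factorisation on which the large $N$ analysis rests.

\subsection{Series and integral representations}\label{sec:reps}

Let the $y_k$ be distinct at first, and put $T_{o,j}=[y^{2(N+o)}]_{N-1-j}$ for $o\ge0$ and $0\le j<N$. We integrate $x^{2n}$ against $K(x,x)$, use~\eqref{q.moments} and replace $j$ by $m-1-j$. For $n\ge1$ this gives
\begin{equation}\label{moments}
\Big\langle\sum_{i=1}^mx_i^{2n}\Big\rangle=\sum_{\substack{o+j=n-1\\ j<m}}\frac{c_{m+o}}{c_{m-1-j}}\,T_{o,j}.
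\end{equation}
The numbers $T_{o,j}$ are bounded in $o$. The series in~\eqref{s.rep} therefore yields the absolutely convergent expression
\begin{equation}\label{series}
\langle S^{(m)}\rangle=m\log2-\sum_{j=0}^{m-1}\sum_{o=0}^\infty
\frac{(2N-2-2j)!\,(2m+2o)!}{(2m-2-2j)!\,(2N+2o)!}\,\frac{T_{o,j}}{(2o+2j+2)(2o+2j+1)}.
\end{equation}
With Lagrange's formula for $T_{o,j}$, this is Eq.~(49) of~\cite{HKM}.

For $|\beta|<1$, the polynomial that interpolates $\sum_o\beta^oY^{N+o}=Y^N/(1-\beta Y)$ at the points $y_k^2$ can be written down at once. It is
\begin{equation}
\frac{1}{1-\beta Y}\Big(Y^N-\prod_{k=1}^N\frac{Y-y_k^2}{1-\beta y_k^2}\Big).
\end{equation}
Indeed, the bracket vanishes at $Y=1/\beta$, so this is a polynomial of degree less than $N$, and it has the right values. Setting $Y=1/\alpha$ and multiplying by $\alpha^{N-1}$, we obtain
\begin{equation}\label{hook}
\sum_{o,j}T_{o,j}\,\alpha^j\beta^o=\frac1{\beta-\alpha}\Big(\prod_{k=1}^N\frac{1-\alpha y_k^2}{1-\beta y_k^2}-1\Big).
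\end{equation}
This is the classical generating function of the hook Schur polynomials~\cite[Sec.~I.3]{Mac}. It shows that $T_{o,j}$ is a polynomial in $y$, so~\eqref{moments} holds for all $y$ by continuity.

The coefficients in~\eqref{moments} are a beta integral and a binomial coefficient,
\begin{equation}
c_{m+o}=\int_0^1\frac{\chi^{2m+2o}(1-\chi)^{2l-1}}{(2l-1)!}\,\dd\chi,\qquad
\frac1{c_{m-1-j}}=\oint_{|\eta|=1/2}\frac{\dd\eta}{2\pi\ii}\,\frac{(2l)!\;\eta^{2j}}{\eta^{2m-1}(1-\eta)^{2l+1}}.
\end{equation}
The contour integral vanishes for $j\ge m$. We multiply~\eqref{moments} by $r^{2n}$, sum over $n\ge1$, and apply~\eqref{hook} with $\alpha=r^2\eta^2$ and $\beta=r^2\chi^2$. The outcome is
\begin{equation}\label{W.exact}
W(r)=2l\int_0^1\dd\chi\oint_{|\eta|=1/2}\frac{\dd\eta}{2\pi\ii}\,
\frac{\chi^{2m}(1-\chi)^{2l-1}}{\eta^{2m-1}(1-\eta)^{2l+1}}\;
\frac{1}{\chi^2-\eta^2}\Big(\frac{D(r\eta)}{D(r\chi)}-1\Big)
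\end{equation}
for $0\le r<1$. The singularities at $\eta=\pm\chi$ are removable, so both sides are continuous in $y$ and the formula holds on all of $[0,1]^N$. Inserted into~\eqref{S.W}, it is the triple integral of~\cite[Sec.~4.1]{HKM}, with $t=r^{-2}$ as the outermost variable.

\subsection{Factorisation of the derivative}\label{sec:factor}

Differentiating in a parameter is a known way to cancel a denominator such as $\chi^2-\eta^2$, see~\cite{BH}. An interpolation parameter is introduced for that purpose in~\cite{HKM}. Here the variable $r$ does it, and it also separates $\chi$ from $\eta$, because
\begin{equation}
\frac1{\chi^2-\eta^2}\,\partial_r\frac{D(r\eta)}{D(r\chi)}
=\frac{D(r\eta)}{D(r\chi)}\sum_{k=1}^N\frac{2ry_k^2}{(1-r^2\chi^2y_k^2)(1-r^2\eta^2y_k^2)}.
\end{equation}
Let $\mu_1,\dots,\mu_{2N}$ be the positive numbers $1\pm ry_k$, and put
\begin{equation}
Z(\zeta)=\prod_{i=1}^{2N}(\zeta+\mu_i),\qquad g_k(\zeta)=\frac1{(1+\zeta)^2-r^2y_k^2}.
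\end{equation}
For $\chi=1/(1+\zeta)$ we have $D(r\chi)=\chi^{2N}Z(\zeta)$ and $1-r^2\chi^2y_k^2=\chi^2/g_k(\zeta)$. We make this substitution for both $\chi$ and $\eta$ and arrive at
\begin{equation}\label{factor}
\begin{gathered}
W'(r)=4lr\sum_{k=1}^Ny_k^2A_kB_k,\\
A_k=\int_0^\infty\frac{\dd\zeta}{\zeta}\,\frac{\zeta^{2l}}{Z(\zeta)}\,(1+\zeta)g_k(\zeta),\qquad
B_k=\oint\frac{\dd\zeta}{2\pi\ii\,\zeta}\,\frac{Z(\zeta)}{\zeta^{2l}}\,g_k(\zeta).
\end{gathered}
\end{equation}
Since $Zg_k$ is a polynomial, the contour may be any counterclockwise circle about the origin. The weights $\zeta^{2l}/Z$ and $Z/\zeta^{2l}$ are reciprocal, which will cause the cancellation in subsection~\ref{sec:proportional}.

\section{Large systems}\label{sec:large}

We treat a subsystem of fixed size in subsection~\ref{sec:fixed} and subsystems of proportional size in subsection~\ref{sec:proportional}. In subsection~\ref{sec:degenerate} the integrals are evaluated for a maximally degenerate spectrum. All estimates are uniform in $y\in[0,1]^N$.

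\subsection{Subsystem \texorpdfstring{$A$}{A} of fixed size}\label{sec:fixed}

We show that, with absolute implied constants,
\begin{align}
\langle S_A\rangle&=N_A\log2-\frac{N_A(2N_A-1)}{4N^2}\sum_ky_k^2+\Ord\Big(\frac{N_A^4}{N^3}\sum_ky_k^2\Big),\label{small.A}\\
\langle S_B\rangle&=S-N_A\log2+N_A\int_0^1\log G(r)\,\frac{\dd r}{r^2}+\Ord\Big(\frac{N_A^2}N\Big),\label{small.B}\\
\langle I_{AB}\rangle&=N_A\int_0^1\log G(r)\,\frac{\dd r}{r^2}+\Ord\Big(\frac{N_A^2}N\Big).\label{small.I}
\end{align}
These are the results of~\cite[Sec.~5.1]{HKM}, since an integration by parts in $t=r^{-2}$ gives
\begin{equation}
\int_0^1\log G(r)\,\frac{\dd r}{r^2}=\int_1^\infty(\sqrt t-1)\,\frac{N^{-1}\sum_ky_k^2/(t-y_k^2)^2}{1+N^{-1}\sum_ky_k^2/(t-y_k^2)}\,\dd t.
\end{equation}

From~\eqref{hook} we read off $T_{0,0}=\sum_ky_k^2$, $T_{0,1}\le0$ and $T_{1,0}\le T_{0,0}^2\le NT_{0,0}$. For $m=N_A$, equation~\eqref{moments} then gives
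\begin{equation}\label{two.moments}
\Big\langle\sum_jx_j^2\Big\rangle=\frac{2N_A(2N_A-1)}{2N(2N-1)}\sum_ky_k^2,\qquad
\Big\langle\sum_jx_j^4\Big\rangle=\Ord\Big(\frac{N_A^4}{N^3}\sum_ky_k^2\Big).
\end{equation}
As $0\le\log2-s(x)-x^2/2\le x^4$, this proves~\eqref{small.A}.

For the large subsystem, consider the Hermitian matrix $R=(1-\ii rJ)^{-1}$ and its block $R_A$. We have $R\ge1/2$ and $\Tr R=2NG$, where $G=G(r)\ge1$. Jacobi's identity for complementary minors says that $\det(1-\ii rJ_B)/\det(1-\ii rJ)=\det R_A$. By the last form of~\eqref{s.rep},
\begin{equation}\label{jacobi}
S_B=S-N_A\log2+\frac12\int_0^1\log\det R_A\,\frac{\dd r}{r^2}.
\end{equation}
It remains to compare $R_A$ with $G$ times the identity. Since $G$ is the mean eigenvalue of $R$,
\begin{equation}
\Tr(R-G)^2\le\Tr(R-1)^2=\sum_k\frac{2r^2y_k^2(1+r^2y_k^2)}{(1-r^2y_k^2)^2}\le2NrG'(r).
\end{equation}
Each entry of $R-G$ has mean square modulus at most $\Tr(R-G)^2/(2N^2)$. For the $2N(2N-1)$ off-diagonal entries this holds because they are identically distributed. For the diagonal ones it follows from $\langle(u^TEu)^2\rangle=2\Tr E^2/(2N(2N+2))$, valid for a uniform unit vector $u$ and a traceless real symmetric $E$, applied to $E=\operatorname{Re}R-G$.

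The matrix $X=R_A/G$ thus satisfies
\[
\langle\Tr(X-1)\rangle=0,\qquad\langle\Tr(X-1)^2\rangle\le\frac{4N_A^2\,rG'}{NG^2},\qquad X\ge\frac1{2G}.
\]
We apply $0\le x-1-\log x\le(x-1)\log x\le(x-1)^2/\sqrt x$ to its eigenvalues and find
\begin{equation}
0\le2N_A\log G-\langle\log\det R_A\rangle=\langle\Tr(X-1-\log X)\rangle\le4\sqrt2\,\frac{N_A^2}{N}\,\frac{rG'}{G^{3/2}}.
\end{equation}
Now $\int_0^1G'G^{-3/2}\,\dd r/r\le6$. Indeed, $G'/r\le4$ for $r\le1/2$, and the rest of the integral is at most $2\int_1^\infty G^{-3/2}\dd G=4$. With~\eqref{jacobi} this proves~\eqref{small.B}. Equation~\eqref{small.I} follows, because $0\le N_A\log2-S_A\le\sum_jx_j^2$ has mean $\Ord(N_A^2/N)$ by~\eqref{two.moments}.

\subsection{Subsystems of proportional size}\label{sec:proportional}

Fix $\varepsilon>0$ and let $\varepsilon\le f\le1-\varepsilon$. For $0\le r<1$, let $h=h(r)$ be the unique solution in $(0,1)$ of
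\begin{equation}\label{saddle}
(1-h)\,G(rh)=1-f.
\end{equation}
This is the equation of free compression, compare~\cite{Met}. We show that, as $N\to\infty$,
\begin{equation}\label{main}
\langle S^{(m)}\rangle=N\Big[f\log2-\int_0^1\frac{1-r}{r^2}\,\frac{h-f}{1-h}\,\dd r\Big]
+\frac14\int_0^1\log\frac hf\;\frac{\dd r}{r^2}+\Ord\Big(\frac1N\Big),
\end{equation}
with an implied constant that depends only on $\varepsilon$. The mutual information follows from~\eqref{mutual} by using this for $f$ and $1-f$.

\paragraph{The saddle point.}
Write $\zeta=e^v$ and $\nu_i=\zeta/(\zeta+\mu_i)\in(0,1)$, and define the functions of $v$ and $r$
\begin{equation}
M=\partial_v\log Z=\sum_i\nu_i=2\zeta(1+\zeta)\sum_kg_k,\qquad\sigma^2=\partial_vM=\sum_i\nu_i(1-\nu_i).
\end{equation}
They are the mean and variance of a sum of independent Bernoulli variables, a standard reading of polynomials with negative roots~\cite{Har}. As $M$ increases from $0$ to $2N$, the equation $M=2l$ has exactly one solution $\zeta>0$. With $h=1/(1+\zeta)$ we have $M=2N(1-h)G(rh)$, so this equation is~\eqref{saddle}. In particular $h\ge f$, and $h-f=\Ord(r^2)$ at $r=0$. From now on, all quantities are evaluated at this solution, after any partial derivatives have been taken.

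We centre both integrals in~\eqref{factor} there:
\begin{equation}
A_kB_k=\int_{-\infty}^\infty e^{-\Phi(\tau)}a(\tau)\,\dd\tau\;\cdot\;\int_{-\pi}^\pi e^{\Phi(\ii\theta)}b(\ii\theta)\,\frac{\dd\theta}{2\pi},
\end{equation}
where
\[
e^{\Phi(\tau)}=e^{-2l\tau}\prod_i(1-\nu_i+\nu_ie^\tau),\qquad b(\tau)=g_k(\zeta e^\tau),\qquad a(\tau)=(1+\zeta e^\tau)\,b(\tau).
\]
Thus $\Phi(0)=\Phi'(0)=0$ and $\Phi''(0)=\sigma^2$. Two of the factors $1-\nu_i+\nu_ie^\tau$ belong to $\mu_i=1\pm ry_k$. The ratio $b(\tau)/b(0)$ is the product of their reciprocals, and $a(\tau)/a(0)$ is a convex combination of these reciprocals.

\paragraph{Laplace's method.}
Assume $\sigma^2\ge2$. The following three facts make the method uniform in all parameters.
\begin{itemize}
\item For complex $|\tau|\le1/2$, every factor $1-\nu_i+\nu_ie^\tau$ lies within $2/3$ of $1$. Since $\Phi''=\sum_i\nu_i(1-\nu_i)e^\tau/(1-\nu_i+\nu_ie^\tau)^2$, the functions $\Phi/\sigma^2$, $a/a(0)$ and $b/b(0)$ are holomorphic there and bounded by absolute constants.
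\item For real $\tau$ we have $\Phi''\ge\sigma^2e^{-|\tau|}$, so $\Phi\ge\sigma^2(|\tau|-1+e^{-|\tau|})$. Also $0<a\le e^{|\tau|}a(0)$.
\item For real $\theta$ we have $|1-\nu+\nu e^{\ii\theta}|\le e^{-\nu(1-\nu)(1-\cos\theta)}$. As $b$ cancels two factors, $|e^{\Phi(\ii\theta)}b(\ii\theta)|\le b(0)\,e^{-(\sigma^2-1/2)(1-\cos\theta)}$.
\end{itemize}
By the first fact, there is an absolute $\tau_0\in(0,1/4]$ such that $|\Phi-\sigma^2\tau^2/2|\le\sigma^2|\tau|^2/4$ for $|\tau|\le\tau_0$. By the other two, the ranges $|\tau|,|\theta|>\tau_0$ contribute at most $a(0)$ or $b(0)$ times a quantity exponentially small in $\sigma^2$.

In the central range, put $\tau=\lambda/\sigma$ or $\theta=\lambda/\sigma$, and expand the integrand, divided by $a(0)$ or $b(0)$, to third order in $1/\sigma$. The Taylor remainder is $\Ord(\sigma^{-4}(1+\lambda^{12})e^{-\lambda^2/4})$, and the odd orders integrate to zero. With $\kappa_n=\Phi^{(n)}(0)/\sigma^2$, the Gaussian moments give
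\begin{equation}
\begin{gathered}
\int e^{-\Phi}a\,\dd\tau=\frac{\sqrt{2\pi}\,a}{\sigma}\Big[1+\frac{\Lambda(a)}{\sigma^2}+\Ord(\sigma^{-4})\Big],\qquad
\int e^{\Phi}b\,\frac{\dd\theta}{2\pi}=\frac{b}{\sqrt{2\pi}\,\sigma}\Big[1-\frac{\Lambda(b)}{\sigma^2}+\Ord(\sigma^{-4})\Big],\\
\Lambda(a)=\frac{a''-\kappa_3a'}{2a}+\frac{5\kappa_3^2}{24}-\frac{\kappa_4}8,
\end{gathered}
\end{equation}
where $a$, $b$ and their derivatives on the right are taken at $0$. The corrections have opposite signs, so $\kappa_3^2$ and $\kappa_4$ drop out of the product. Using $a'b-ab'=\zeta g_k^2$ and $\kappa_3=\partial_v\log\sigma^2$, we are left with
\begin{equation}\label{product}
A_kB_k=\frac{(1+\zeta)g_k^2}{\sigma^2}\big[1+\Ord(\sigma^{-4})\big]+\frac1{2\sigma^2}\,\partial_v\frac{\zeta g_k^2}{\sigma^2}.
\end{equation}

\paragraph{Summation over $k$.}
We have $\partial_rM=4r\zeta(1+\zeta)\sum_ky_k^2g_k^2$, and $\dd v/\dd r=-\partial_rM/\sigma^2$ along the solution of $M=2l$. Put $U=1/((1+\zeta)\sigma^2)$. When~\eqref{product} is inserted into~\eqref{factor}, its two terms become total derivatives:
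\begin{equation}\label{total}
\frac{l\,\partial_rM}{\zeta\sigma^2}=\frac{\dd}{\dd r}\frac l\zeta,\qquad
\frac{l}{2\sigma^2}\,\partial_v(U\partial_rM)=-\frac l2\,\frac{\dd U}{\dd r}.
\end{equation}
For the second identity, use $\partial_rU=-U\,\partial_v\partial_rM/\sigma^2$. The leading terms in~\eqref{product} are positive, so their relative errors carry over to the sum. Hence, whenever $\sigma^2\ge2$,
\begin{equation}\label{W.prime}
W'=W_0'+W_1'+\Ord(W_0'/\sigma^4),\qquad W_0=\frac l\zeta-m=N\,\frac{h-f}{1-h},\qquad W_1=\frac{1-2lU}4 .
\end{equation}
The function $M/\zeta$ is homogeneous of degree $-1$ in $(1+\zeta,r)$. Euler's relation reads $r\zeta\,\partial_rM=M-(1+\zeta)\sigma^2$, and it gives
\begin{equation}\label{W1}
W_1=-\frac r4\,\frac{\dd}{\dd r}\log h.
\end{equation}
In particular $W$, $W_0$ and $W_1$ all vanish at $r=0$.

\paragraph{The remainder.}
Let $\delta=1-r$, so that every $\mu_i\ge\delta$. Positive constants $c,C$ depend only on $\varepsilon$. From $h\ge f$ and $2l/\zeta=\sum_i1/(\zeta+\mu_i)\le2N/\delta$ we get $c\delta\le\zeta\le C$. Half of the $\mu_i$ lie in $[1,2]$, and $1-\nu_i\ge\delta/(\zeta+\delta)$ for all $i$. These two observations give
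\begin{equation}
\sigma^2\ge\frac{N\zeta}{(\zeta+2)^2}\ge cN\zeta,\qquad\sigma^2\ge\frac{2l\delta}{\zeta+\delta}\ge\frac{cN\delta}\zeta,
\end{equation}
and therefore $\sigma^2\ge cN\delta^{1/2}$ and $\zeta\sigma^4\ge cN^2\delta^{3/2}$. Moreover,
\[
\partial_rM\le4r\zeta\sum_k\frac1{(\zeta+1-ry_k)^2}\le\frac{4r\sigma^2}\delta,
\]
so that $W_0'\le4rl/(\zeta\delta)$ by~\eqref{total}.

Choose $\delta_0=C/N^2$ such that $\sigma^2\ge2$ for $\delta\ge\delta_0$. In that range the error in~\eqref{W.prime} is $\Ord(r\delta^{-5/2}/N)$, and integration from $0$ gives
\begin{equation}
|W-W_0-W_1|\le\frac{C\,r^2}{N\delta^{3/2}}.
\end{equation}
This contributes $\Ord(1/N)$ to~\eqref{S.W}, where the weight is $\delta/r^2$. For $\delta<\delta_0$ we use the bounds $0\le W,W_0\le N/\delta$ and $|W_1|\le C\delta^{-1/2}$, which contribute $\Ord(N\delta_0)=\Ord(1/N)$ as well.

So $W$ may be replaced by $W_0+W_1$ in~\eqref{S.W}. The term $W_0$ is the volume order in~\eqref{main}. By~\eqref{W1}, the term $W_1$ contributes $\frac14\int_0^1(r^{-1}-1)\,\dd\log(h/f)$, and an integration by parts completes the proof of~\eqref{main}.

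\paragraph{Comparison with the original formula.}
With $t=r^{-2}$, the volume order is that of~\cite[Sec.~5.2]{HKM}. The constant order is given there as
\begin{equation}\label{HKM.const}
\frac{1-f}2\int_1^\infty\dd t\int_0^1\frac{\dd u}h\Big[\frac{H_{1,0}}{2L_2^2}-\frac{3L_3H_{0,0}}{4L_2^3}\Big].
\end{equation}
In this formula $h$ solves $E(h)=0$, where $E=f/h-(1-f)/(1-h)+uV$ and $V=N^{-1}\sum_khy_k^2/(t-h^2y_k^2)$. The coefficients can be written as
\[
L_2=-E',\quad L_3=-\frac{E''}3,\quad H_{0,0}=\frac{(\sqrt t-1)V}{t(1-h)^2},\quad
H_{1,0}=\frac{\sqrt t-1}{2t(1-h)^2}\Big(V'-\frac Vh+\frac{2V}{1-h}\Big).
\]
Since $\dd h/\dd u=V/L_2$ and $\dd L_2/\dd u=3L_3V/L_2-V'$, expression~\eqref{HKM.const} equals
\[
\int_1^\infty\dd t\;\frac{\sqrt t-1}{8t}\int_0^1\dd u\;\frac{\dd}{\dd u}\,\frac{1-f}{h(1-h)^2L_2}.
\]
The last fraction is $1$ at $u=0$. At $u=1$ we have $M-2l=2Nh(1-h)E$, hence $\sigma^2=2Nh^2(1-h)^2L_2$, and the fraction is $2lU$. Thus~\eqref{HKM.const} equals $-\int_0^1(1-r)W_1\,\dd r/r^2$, which is the constant order in~\eqref{main}.

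\subsection{Maximally degenerate spectrum}\label{sec:degenerate}

Let all $y_k$ equal $y$, and keep $\varepsilon\le f\le1-\varepsilon$. We take $0<y<1$; the endpoints follow by continuity. In the variable $\xi=ryh$, equation~\eqref{saddle} is solved rationally:
\begin{equation}
h=f+(1-f)\xi^2,\qquad r=\frac{\xi}{yh},\qquad\frac{h-f}{1-h}=\frac{\xi^2}{1-\xi^2},\qquad
\frac{\dd r}{r^2}=y\,\frac{f-(1-f)\xi^2}{\xi^2}\,\dd\xi .
\end{equation}
At $r=1$ we have $h=f/(1-f_y)$ and $\xi=\xi_1$, where
\begin{equation}
f_y=\frac{1-\sqrt{1-4f(1-f)y^2}}2,\qquad\xi_1=\frac{fy}{1-f_y},\qquad(1-f)y\,\xi_1=f_y .
\end{equation}
Partial fractions, and one integration by parts in the last line, give
\begin{align*}
\int_0^1\frac{h-f}{1-h}\,\frac{\dd r}{r^2}&=f_y-(1-2f)\,y\operatorname{artanh}\xi_1,\\
\int_0^1\frac{h-f}{1-h}\,\frac{\dd r}{r}&=\frac{1-2f}2\log(1-\xi_1^2)-f\log(1-f_y),\\
\int_0^1\log\frac hf\;\frac{\dd r}{r^2}&=2f_y+\log(1-f_y).
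\end{align*}
Consequently,
\begin{equation}\label{degenerate}
\begin{split}
\langle S^{(m)}\rangle={}&N\big[f\log2-f_y-f\log(1-f_y)\big]\\
&+N\,\frac{1-2f}2\big[(1+y)\log(1+\xi_1)+(1-y)\log(1-\xi_1)\big]\\
&+\frac{f_y}2+\frac14\log(1-f_y)+\Ord\Big(\frac1N\Big).
\end{split}
\end{equation}
The volume order agrees with~\cite[Sec.~5.3]{HKM} because of the identity
\[
1-\Big(\sqrt{f(1-f_y)}\mp\sqrt{f_y(1-f)}\Big)^2=(1-f)(1-f_y)(1\pm\xi_1)^2 .
\]
Under $f\to1-f$, the number $f_y$ is unchanged and $\xi_1$ goes over to a number $\tilde\xi_1$ with $(1\pm\xi_1)(1\pm\tilde\xi_1)=(1\pm y)/(1-f_y)$. Equations~\eqref{mutual} and~\eqref{degenerate} therefore give $\langle I_{AB}\rangle=2\langle S_A\rangle-2N_As(y)+\Ord(1/N)$.

For $y=1$ and $f\le1/2$ we have $f_y=f$, and~\eqref{degenerate} becomes
\[
N\big[f(\log2-1)-(1-f)\log(1-f)\big]+\frac f2+\frac14\log(1-f)+\Ord\Big(\frac1N\Big).
\]
Both orders match the expansion for pure Gaussian states in~\cite{BHK}.

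\section{Summary and outlook}\label{sec:summary}

The finite-size results of~\cite{HKM} follow from the determinant identity~\eqref{master} and the interpolation formula~\eqref{hook}. The limit of proportional subsystems follows from the factorisation~\eqref{factor}, where the variance $\sigma^2$ is the only large parameter. This is why no gap between the spectrum and the value $1$ is needed. The limit of a fixed subsystem follows from two moments and Jacobi's identity.

Two questions are not addressed here. Our constant in~\eqref{main} depends on $\varepsilon$, and we have not proved an $\Ord(1/N)$ remainder in the intermediate regime $1\ll N_A\ll N$. The variance of the mutual information also remains open, since it involves the joint law of two complementary blocks.

\end{document}
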